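# A Short Proof That One-vs-the-Rest Loss Doubles the Logit Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Kanai et al. (2023), which compares one-vs-the-rest loss (OVR) with weighted cross-entropy under gradient flow on the logits. The theorem gives both logit margins in closed form, approximates them for large time, and shows that their ratio tends to two. The original proof solves three differential equations for individual logits and then quotes an asymptotic expansion of the Lambert $W$ function. We show that both margins come from one scalar equation, whose solution satisfies $au+e^u=bt+1$. All parts of the theorem follow from this identity in a few lines, using nothing about $W$ except its definition. The argument also shows that the approximation errors tend to zero, whereas the original proof only bounds them.

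## 1 Introduction

A classifier resists a perturbation of its input as long as the logit of the true label stays above all the others. The gap between them, called the logit margin, is therefore a natural quantity to follow in adversarial training. Kanai et al. (2023) observed that giving difficult samples more weight in cross-entropy does little to enlarge their margins, and proposed applying OVR to those samples instead. Their main theorem (Theorem 4.5 in their paper) supports this choice. When the logits of one sample follow gradient flow, the margin under OVR is asymptotically twice the margin under cross-entropy, whatever positive weights the two losses carry.

However, in their proof the factor of two appears only at the end of a long calculation. Each logit is written with the Lambert $W$ function, the logits are subtracted, and $W$ is expanded so that the terms linear in time cancel. This raises the question of *whether the whole theorem can be read directly from the dynamics*.

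We show that it can. The margin under cross-entropy solves an equation of the form $\dot u=b/(a+e^u)$. Under OVR, each single logit solves an equation of the same form, up to sign. One integration then gives the exact trajectories and their asymptotics for both losses. The proof is self-contained and uses no lemma of the original paper.

## 2 Preliminaries

### 2.1 Loss Functions

Fix $K\ge2$ classes and a true label $y\in\{1,\dots,K\}$. For a logit vector $\boldsymbol z\in\mathbb R^K$, cross-entropy, OVR, and the logit margin loss are

$$
\begin{aligned}
\ell_{\mathrm{CE}}(\boldsymbol z)&=-z_y+\log\sum_{k}e^{z_k},\\
\ell_{\mathrm{OVR}}(\boldsymbol z)&=\log(1+e^{-z_y})+\sum_{k\ne y}\log(1+e^{z_k}),\\
\ell_{\mathrm{LM}}(\boldsymbol z)&=\max_{k\ne y}z_k-z_y .
\end{aligned}
$$

We call $-\ell_{\mathrm{LM}}$ the *logit margin*, and we call the $z_k$ with $k\neq y$ the *wrong logits*. For $x>0$, the Lambert function $W(x)$ is the unique $v>0$ with $ve^v=x$ (Corless et al., 1996).

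### 2.2 Gradient Flow on the Logits

As in Kanai et al. (2023), the logits are treated as free variables, and a weighted loss is minimized in continuous time.

**Assumption 2.1.** Let $w_1,w_2\in\mathbb R$. For $t\ge0$, the logit vectors satisfy

$$
\dot{\boldsymbol z}^{\mathrm{OVR}}=-w_1\nabla\ell_{\mathrm{OVR}}(\boldsymbol z^{\mathrm{OVR}}),\qquad
\dot{\boldsymbol z}^{\mathrm{CE}}=-w_2\nabla\ell_{\mathrm{CE}}(\boldsymbol z^{\mathrm{CE}}),
$$

with $\boldsymbol z^{\mathrm{OVR}}(0)=\boldsymbol z^{\mathrm{CE}}(0)=\boldsymbol 0$.

Both gradients are smooth and bounded, so the trajectories exist for all $t\ge0$.

## 3 Proposed Proof

The proof rests on two ideas. (i) For cross-entropy we follow the margin itself instead of the logits, which puts both losses under one equation. (ii) We take the asymptotics from the integrated equation instead of from its solution in terms of $W$, so that $W$ never has to be expanded.

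### 3.1 One Equation for Both Losses

The following lemma is the only tool we need.

**Lemma 3.1.** *Let $a>0$ and $b\in\mathbb R$, and let $u:[0,\infty)\to\mathbb R$ satisfy*

$$
\dot u=\frac{b}{a+e^{u}},\qquad u(0)=0. \tag{1}
$$

*Then*

$$
u(t)=\frac{bt+1}{a}-W\!\left(\frac1a\,e^{\frac{bt+1}{a}}\right). \tag{2}
$$

*If $b>0$, then for every fixed $c\in\mathbb R$,*

$$
u(t)=\log(bt+c)+o(1)\qquad(t\to\infty). \tag{3}
$$

The proofs of this lemma and of the theorem below are in Appendix A. By Eq. (3), a solution with $b>0$ equals $\log t+O(1)$. The parameters $a$ and $b$ do not affect its leading term.

### 3.2 Behavior of Logit Margin Losses

Applying Lemma 3.1 with $(a,b)=(1,w_1)$ for OVR and $(a,b)=(K-1,Kw_2)$ for cross-entropy gives the theorem.

**Theorem 3.2** (Kanai et al., 2023, Theorem 4.5). *Under Assumption 2.1, for all $w_1,w_2\in\mathbb R$ and $t\ge0$,*

$$
\ell_{\mathrm{LM}}(\boldsymbol z^{\mathrm{OVR}}(t))=-2w_1t-2+2W(e^{w_1t+1}), \tag{4}
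$$

$$
\ell_{\mathrm{LM}}(\boldsymbol z^{\mathrm{CE}}(t))=-\frac{Kw_2t+1}{K-1}+W\!\left(\frac{1}{K-1}e^{\frac{Kw_2t+1}{K-1}}\right). \tag{5}
$$

*If $w_1,w_2>0$, then as $t\to\infty$,*

$$
\ell_{\mathrm{LM}}(\boldsymbol z^{\mathrm{OVR}}(t))=-2\log(w_1t+1)+o(1), \tag{6}
$$

$$
\ell_{\mathrm{LM}}(\boldsymbol z^{\mathrm{CE}}(t))=-\log\bigl(Kw_2t+1-(K-1)\log(K-1)\bigr)+o(1), \tag{7}
$$

*and*

$$
\lim_{t\to\infty}\frac{\ell_{\mathrm{LM}}(\boldsymbol z^{\mathrm{OVR}}(t))}{\ell_{\mathrm{LM}}(\boldsymbol z^{\mathrm{CE}}(t))}=2. \tag{8}
$$

The proof explains the factor of two. Under cross-entropy, the whole margin is one solution of Eq. (1). Under OVR, the true logit rises by one solution and the wrong logits fall by the same amount, so the margin contains $\log t$ twice.

The statement above makes two points of the original precise. First, Kanai et al. write Eqs. (6) and (7) with "$\approx$" and prove them with error $O(1)$. Here the error is $o(1)$, and Appendix B.1 gives its exact order. Second, their large-time argument implicitly takes the weights to be positive. This condition cannot be dropped: for example, $w_1=0<w_2$ makes the ratio zero. Appendix B.2 settles all remaining signs.

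### 3.3 Comparison with the Original Proof

The original proof occupies Appendices A.3–A.5 of Kanai et al. (2023) and has about forty displayed lines. Table 1 lists the steps that are removed or merged.

**Table 1.** Ingredients of the two proofs.

| | Original proof | Appendix A |
|---|---|---|
| Differential equations solved | three | one |
| Constants of integration | found from equations involving $W$ | read off at $t=0$ |
| Conservation of $\sum_k z_k$ | used | not needed |
| Identity $\log W(x)=\log x-W(x)$ | used | not needed |
| Expansion of $W$ at infinity | quoted from the literature | not needed |

## 4 Related Work

Theorem 3.2 is due to Kanai et al. (2023), and theirs is the only earlier proof of the complete statement that we know. The two instances of our integrated equation already occur in their calculation as intermediate lines, one of them in a rescaled variable. Our contribution is to treat them as a single equation and to obtain the whole theorem from it.

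The individual techniques are elementary and have precedents. Bansal et al. (2018, Section 3.3.1) integrated Eq. (1) with $a=1$ for binary logistic regression and read logarithmic growth from the implicit solution. This is the closest precedent for idea (ii), although they did not consider $K$ classes or compare the two losses. Solving an equation such as $au+e^u=s$ by means of $W$ is classical (Corless et al., 1996). Soudry et al. (2018) proved logarithmic growth of the weights for gradient descent on separable data. Their setting is much more general, but their results do not give exact trajectories.

The cross-entropy flow has also been studied in work on language models. Kunstner et al. (2024) solved it in a model of class imbalance and, like Kanai et al., worked through individual logits and estimates of $W$. Benhaim et al. (2026, Proposition 3.3) gave an implicit solution for a target distribution that need not be one-hot. Our formula for the derivative of $e^{-z_k}$ corresponds to theirs for a class of target probability zero. Wang et al. (2026, Proposition 6) followed differences of logits directly and showed that gaps between wrong logits contract. None of these results is assumed in our proof.

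## 5 Conclusion

We reproved the logit margin theorem of Kanai et al. (2023) from one scalar identity. The identity gives the exact trajectories through the definition of $W$, and it gives the approximations because $e^u$ outgrows $u$. The ratio is two because the equation that governs the margin under cross-entropy governs each side of the margin under OVR.

## A Proofs

### A.1 Proof of Lemma 3.1

*Proof.* By Eq. (1), the function $au+e^u$ has derivative $b$ and initial value $1$. Hence

$$
au+e^u=bt+1. \tag{9}
$$

Put $v=e^u/a>0$. Equation (9) says that $u+v=(bt+1)/a$, so $ve^v=\frac1a e^{u+v}=\frac1a e^{(bt+1)/a}$. Thus $v=W(\frac1a e^{(bt+1)/a})$, and $u=(bt+1)/a-v$ is Eq. (2).

If $b>0$, Eq. (9) forces $u\to\infty$, and therefore

$$
(bt+c)\,e^{-u}=1+(au+c-1)\,e^{-u}\longrightarrow1. \tag{10}
$$

Taking logarithms gives Eq. (3). ∎

### A.2 Proof of Theorem 3.2

*Proof.* For OVR, the flow is $\dot z_y=w_1/(1+e^{z_y})$ and $-\dot z_k=w_1/(1+e^{-z_k})$ for $k\ne y$. So $z_y$ and each $-z_k$ solve Eq. (1) with $(a,b)=(1,w_1)$. By Eq. (2) they are all the same function $u$, and $\ell_{\mathrm{LM}}(\boldsymbol z^{\mathrm{OVR}})=-2u$.

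For cross-entropy, let $Z=\sum_je^{z_j}$ and $k\ne y$. Then $\dot z_k=-w_2e^{z_k}/Z$, so $\frac{d}{dt}e^{-z_k}=w_2/Z$ does not depend on $k$. The wrong logits start equal and hence stay equal. It follows that $\dot z_y=w_2(Z-e^{z_y})/Z=(K-1)w_2e^{z_k}/Z$, and $m=z_y-z_k$ satisfies

$$
\dot m=\frac{Kw_2e^{z_k}}{Z}=\frac{Kw_2}{K-1+e^{m}} .
$$

So $m$ solves Eq. (1) with $(a,b)=(K-1,Kw_2)$, and $\ell_{\mathrm{LM}}(\boldsymbol z^{\mathrm{CE}})=-m$.

Equation (2) now gives Eqs. (4) and (5). For positive weights, Eq. (3) gives Eq. (6) with $c=1$ and Eq. (7) with $c=1-(K-1)\log(K-1)$. In particular, $u$ and $m$ are both $\log t+O(1)$, so $2u/m\to2$, which is Eq. (8). ∎

## B Additional Results

The following consequences of Eq. (9) are not needed for Theorem 3.2.

### B.1 Size of the Approximation Errors

For $b>0$, we have $e^u\sim bt$ and $u\sim\log t$. Equation (10) then gives, for every fixed $c$,

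$$
\log(bt+c)-u=\log\bigl(1+(au+c-1)e^{-u}\bigr)\sim\frac{a\log t}{bt}.
$$

Hence the $o(1)$ terms in Eqs. (6) and (7) are asymptotic to $\frac{2\log t}{w_1t}$ and $\frac{(K-1)\log t}{Kw_2t}$, respectively.

### B.2 Non-positive Weights

If $b=0$, then $u\equiv0$. If $b<0$, Eq. (9) gives $au<bt+1\to-\infty$, so $e^u\to0$ and $u=(bt+1)/a+o(1)$. A negative weight thus makes the margin asymptotically linear in $t$, and the logarithmic approximation fails. Together with Eq. (3), this shows that the ratio $2u/m$ in Eq. (8)

- is undefined if $w_2=0$;
- tends to $0$ if $w_1=0\ne w_2$ or $w_2<0<w_1$;
- tends to $-\infty$ if $w_1<0<w_2$;
- tends to $\frac{2(K-1)w_1}{Kw_2}$ if both weights are negative.
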